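# A classification of the ambiguities in exit wave reconstruction via rational wave ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmission electron microscope records intensities, and exit wave reconstruction seeks the complex wave behind a focal series of such images. For coherent illumination, this asks whether a solution of the free Schrödinger equation in the plane is determined by its modulus. Counterexamples have been known since 1993. We determine all of them, assuming only that the image and the diffraction pattern have a finite moment of some order greater than $2/3$. Up to a constant phase, a focal series has at most two solutions, and a second one can occur only for a pure vortex or a Hermite–Gauss mode. The proof rests on a theorem valid in every dimension: two waves with the same focal series have a rational ratio. With an objective aperture only the vortices remain, also under partial coherence, and one additional astigmatic image removes this last ambiguity.

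**Keywords:** Phase retrieval; TEM imaging; focal series; Schrödinger equation; Pauli problem; vortex beams.

## 1. Introduction

In transmission electron microscopy (TEM), the information about a specimen is carried by the complex electron wave that leaves it. The camera sees only an intensity. The standard remedy is to record images at many focus settings and to fit an exit wave to them [4, 5]. Atwi and Berkels [3] unfold an algorithm for this fit into a neural network and bound the gap between its true and empirical risk. Whether either risk can be small depends on a prior question: **which exit waves are determined by their focal series?**

Defocus acts on the wave like time in the free Schrödinger equation, so this is a dynamical version of Pauli's problem. Nugent [16] proposed that the through-focus intensity determines the field. Gori, Santarsiero and Guattari [9] observed that vortices of opposite handedness are indistinguishable, and reconstruction in the presence of vortices was studied in [2]. Jaming [12, 13] posed the question for the Schrödinger equation, attributing it to Vega, and proved uniqueness on the line.

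The closest result is due to Pineau, Ramos and Taylor [18]. They prove uniqueness on the line for a large class of potentials, and refute it in higher dimensions using the pair $(x_2\pm ix_1)e^{-|x|^2/2}$. Finitely many planes do not suffice for general waves even on the line [8], while a known reference wave can restore uniqueness [15]. To our knowledge, no description of the ambiguous waves in the plane was available.

We prove that, up to translation, tilt and a constant phase, there are exactly two ambiguities:

$$
f(r)\,Y(\theta)\ \longleftrightarrow\ f(r)\,\overline{Y(\theta)},
\qquad\qquad
H(x/\omega)\ \longleftrightarrow\ \overline{H(x/\omega)} .
$$

Here $Y=\alpha e^{i\ell\theta}+\beta e^{-i\ell\theta}$, and $H$ is an eigenfunction of the isotropic harmonic oscillator. The precise statement is Theorem 2.

The proof has two parts. In Section 4, we continue the waves to complex defocus and show that their ratio is rational. In Section 5, this turns the problem into an overdetermined linear system with rational coefficients, whose square-integrable solutions we classify. Section 6 returns to the full forward model and the variational problem of [3].

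## 2. Forward Model and Twin Waves

### 2.1. The Focal Series

**Full forward model.** Let $\Psi\in L^2(B)$ be the spectrum of the exit wave, where the disc $B\subset\mathbb R^2$ is the objective aperture. The Fourier transform of an image is

$$
(\Psi\star_T\Psi)(p)=\int\Psi(k+p)\,T(k+p,k)\,\overline{\Psi(k)}\,dk .
$$

For a lens without higher-order aberrations, Ishizuka's transmission cross-coefficient [5, (5)] is, in suitable units,

$$
T_C(k,k')=\exp\Big(-\tfrac i2(k^\top Ck-k'^\top Ck')-\sigma_1|C(k-k')|^2-\sigma_2(|k|^2-|k'|^2)^2\Big).\tag{2.1}
$$

The constants $\sigma_1,\sigma_2\ge0$ describe spatial and temporal incoherence. The matrix $C$ is real and symmetric. Defocus corresponds to $C=t\,\mathrm{Id}$, and astigmatism to trace-free $C$.

**Simplified forward model.** For $\sigma_1=\sigma_2=0$, the image at defocus $t$ is $|\psi(\cdot,t)|^2$, where

$$
\psi(x,t)=(2\pi)^{-d/2}\int\Psi(k)\,e^{i(k\cdot x-t|k|^2/2)}\,dk .
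$$

Until Section 6 we allow any $\Psi\in L^2(\mathbb R^d)$ and call $\psi$ a *wave*. It solves $L\psi=0$, where $L=i\partial_t+\frac12\Delta$. Dot products are always bilinear.

Let $\mathbb H=\{\operatorname{Im}t<0\}$. A wave is a continuous $L^2$-valued function of $t\in\overline{\mathbb H}$. It is holomorphic on $\mathbb C^d\times\mathbb H$, and Cauchy–Schwarz gives

$$
|\psi(x,t)|\le C|\operatorname{Im}t|^{-d/4}\exp\frac{|\operatorname{Im}x|^2}{2|\operatorname{Im}t|}.\tag{2.2}
$$

We use two symmetries. For $x_0,k_0\in\mathbb R^d$, the *Galilean transformation*

$$
\psi\mapsto e^{-i(k_0\cdot x+t|k_0|^2/2)}\psi(x+x_0+tk_0,t)\tag{2.3}
$$

maps waves to waves. Moreover, if $\psi^\sharp$ is the wave with $\psi^\sharp(\cdot,0)=\Psi$, then

$$
\psi(x,t)=(it)^{-d/2}e^{ix\cdot x/(2t)}\,\psi^\sharp(x/t,-1/t).\tag{2.4}
$$

**Assumption 1.** We have $d\ge2$, and for some $s>d/(2d+2)$,

$$
\int|x|^{2s}|\psi(x,0)|^2\,dx+\int|k|^{2s}|\Psi(k)|^2\,dk<\infty .
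$$

In the plane this means $s>1/3$. Hard apertures are admitted, since a smooth function times the indicator of a disc lies in $H^s$ for all $s<1/2$.

### 2.2. Twins

Two linearly independent waves $\psi,\phi$ are *twins* if $|\psi(\cdot,t)|=|\phi(\cdot,t)|$ for all $t\in\mathbb R$. Letting $t\to\infty$ in (2.4) shows that their spectra also have equal modulus. Thus Assumption 1 passes from a wave to its twins.

A *mode of order $n$* is a nonzero solution $H\in L^2(\mathbb R^2)$ of $(-\Delta+|x|^2)H=(2n+2)H$. It has the form $H=Pe^{-|x|^2/2}$ with a polynomial $P$ of degree $n$, and it evolves into

$$
\frac{1}{1+it}\,e^{-|x|^2/(2+2it)}\;\zeta^nP(y),
\qquad y=\frac{x}{\sqrt{1+t^2}},\quad\zeta=e^{-i\arctan t}.\tag{2.5}
$$

**Definition 1.** Let $d=2$, and let $\psi,\phi$ be linearly independent waves. In the following we allow a common Galilean transformation and a unimodular constant factor in $\phi$.

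- They are *vortex twins* if, in polar coordinates, $\psi(\cdot,0)=f(r)Y(\theta)$ and $\phi(\cdot,0)=f(r)\overline{Y(\theta)}$. Here $Y=\alpha e^{i\ell\theta}+\beta e^{-i\ell\theta}$ with an integer $\ell\ge1$ and $|\alpha|\ne|\beta|$.
- They are *mode twins* if $\psi(x,t_0)=H(x/\omega)$ and $\phi(x,t_0)=\overline{H(x/\omega)}$ for some mode $H$, $t_0\in\mathbb R$ and $\omega>0$.

Both kinds are twins. For vortices, $f(r)e^{i\ell\theta}$ and $f(r)e^{-i\ell\theta}$ evolve with the same radial factor. For modes, apply (2.5); this is the familiar conjugation ambiguity of a stationary state.

Given any twins, we write

$$
\psi=v+iu,\qquad\phi=v-iu,\qquad h=u/v.\tag{2.6}
$$

The waves $u,v$ are linearly independent, and $|\psi|=|\phi|$ says that $u\bar v$ is real for real $(x,t)$. The function $h$ is meromorphic on $\mathbb C^d\times\mathbb H$.

## 3. Preliminaries

We collect the published results that are used below.

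**Proposition 1** (Du–Guth–Li [6], Du–Zhang [7]). *For $d\ge2$, $s>d/(2d+2)$, any unit ball $U\subset\mathbb R^d$ and any wave $v$ with Schwartz data,*

$$
\Big\|\sup_{|t|\le1}|v(\cdot,t)|\Big\|_{L^2(U)}\le C_s\|v(\cdot,0)\|_{H^s}.
$$

**Proposition 2** (Kronecker; Hadamard [10]). *Let $g=\sum_{n\ge0}c_n\zeta^n$.*

- *Over any field, $g$ is rational if and only if the matrix $(c_{i+j})_{i,j\ge0}$ has finite rank.*
- *Suppose $g$ is a complex series that converges near $0$. Let $r_j$ be the radius of the largest disc about $0$ in which $g$ is meromorphic with at most $j$ poles. Then $D_{n,m}=\det(c_{n+i+j})_{0\le i,j<m}$ satisfies $\limsup_n|D_{n,m}|^{1/n}=(r_0\cdots r_{m-1})^{-1}$.*

**Proposition 3** (see [14]). *Count the constant $-\infty$ as plurisubharmonic (psh).*

- *The upper limit of a sequence of psh functions that is locally uniformly bounded above has a psh upper regularization. The two agree outside a pluripolar set.*
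- *Countable unions of pluripolar sets are pluripolar. Subsets of $\mathbb R^d$ of positive measure are not pluripolar in $\mathbb C^d$.*
- *A psh function that is bounded above on the complement of a proper analytic subset of $\mathbb C^d$ is constant.*

A *first integral* of a vector field is a function that the field annihilates.

**Proposition 4** (Lüroth–Gordan and Bertini–Krull; see [19]). *If a nonzero rational vector field on $\mathbb C^2$ has a nonconstant rational first integral, then its rational first integrals form a field $\mathbb C(W)$. All but finitely many fibers of $W$ are irreducible.*

**Proposition 5** (Liouville–Green asymptotics; see [11, §7.4]). *Let $Q$ be rational with $Q(c)\sim\beta c^p$ at infinity. Let $y\ne0$ solve $y''+Qy=0$ for $|c|>c_0$, $|\arg c|<2\pi$.*

- *If $p\le-2$, or if $Q=0$, then $y$ grows at most polynomially.*
- *If $p\ge-1$, then $\log|y|\le C|c|^{1+p/2}$ for large $|c|$. If moreover $y$ has infinitely many zeros tending to infinity in $|\arg c|\le\pi$, then for large $r$ it has at least $C^{-1}r^{1+p/2}$ zeros of modulus at most $r$.*
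- *If $p=-1$, there is a basis of solutions asymptotic to $c^{1/4}e^{\pm2i\sqrt{\beta c}}$ as $c\to+\infty$.*

The *degree* of a rational function is the degree of its numerator minus that of its denominator. For a vector we take the largest degree of a component. Differentiation lowers the degree by at least one.

## 4. Rationality

On a line in space-time, a wave is holomorphic in a half-plane of times. Two such functions with equal boundary modulus differ by inner factors, as in Akutowicz's work [1]. We show that these factors are rational by transferring regularity from one line to all parallel lines. The first two lemmas are variants of classical arguments of Levi and Rothstein; see [20].

**Lemma 1.** *Let $u,v$ be holomorphic on $\mathbb C^d\times\{|\zeta|<1\}$, and let $G=\{x:v(x,0)\ne0\}$. For $x\in G$, let $r(x)$ be the radius of the largest disc about $0$ to which $(u/v)(x,\cdot)$ extends meromorphically. If $r\ge R$ on a subset of $G\cap\mathbb R^d$ of positive measure, then $r\ge R$ on $G$.*

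*Proof.* The Taylor coefficients $c_n(x)$ of $u/v$ are holomorphic on $G$, and locally $|c_n|\le C^{n+1}$. By Proposition 2,

$$
\ell_m(x):=\limsup_n\frac{\log|D_{n,m}(x)|}{nm}=-\frac1m\sum_{j<m}\log r_j(x),
$$

which decreases to $-\log r(x)$ as $m\to\infty$. By Proposition 3, the upper regularizations of the $\ell_m$ decrease to a psh function $\ell\ge-\log r$, with equality outside a pluripolar set.

Since $r\ge1$, we have $\ell\le0$ almost everywhere, hence everywhere. Thus $\ell$ is constant. The hypothesis shows that this constant is at most $-\log R$. ∎

**Lemma 2.** *Let $\mathcal F$ be a field of meromorphic functions on $\mathbb C^d$, and let $c_n\in\mathcal F$. If $\sum c_n(x)\zeta^n$ is rational in $\zeta$ for almost every $x\in\mathbb R^d$, then $\sum c_n\zeta^n\in\mathcal F(\zeta)$.*

*Proof.* For some $N$, the matrix $(c_{i+j}(x))$ has rank less than $N$ on a set of positive measure. Its $N\times N$ minors therefore vanish identically, and Proposition 2 applies over $\mathcal F$. ∎

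**Lemma 3.** *Let $s>d/(2d+2)$. Let $u$ and $v\ne0$ be waves with initial values in $H^s$ such that $u\bar v$ is real, and put $h=u/v$. For every $x$ with $v(x,\cdot)\not\equiv0$ on $\mathbb H$, the function $h(x,\cdot)$ extends meromorphically across every point of $\mathbb R$. For almost every real $x$, the extension is real on $\mathbb R$.*

*Proof.* For Schwartz data, $v(x,\cdot)$ is the Poisson integral of its boundary values. Hence

$$
\sup_{t\in\overline{\mathbb H},\,|t|\le T}|v(x,t)|\le C_T\sum_{n\in\mathbb Z}\frac1{1+n^2}\sup_{t\in[n-1,n+1]}|v(x,t)| .
$$

By Proposition 1, the left side has $L^2(U)$ norm at most $C\|v(\cdot,0)\|_{H^s}$. Approximating our data by a rapidly convergent sequence of Schwartz functions, we find that $u(x,\cdot)$ and $v(x,\cdot)$ are continuous on $\overline{\mathbb H}$ for almost every real $x$. For almost every $x$, moreover, $v(x,\cdot)$ is nonzero on a dense open subset of $\mathbb R$, and $h(x,\cdot)$ is real there.

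Fix $t_0\in\mathbb R$. Since $v(\cdot,t_0)\neq0$, there are $\delta>0$ and a set of positive measure of points $x'$ for which $v(x',\cdot)$ has no zero in $\overline{\mathbb H}\cap\{|t-t_0|\le\delta\}$. For these points, Schwarz reflection extends $h(x',\cdot)$ to the disc $|t-t_0|<\delta$.

Given $x$, choose $t_1$ close to $t_0-i\delta/4$ with $v(x,t_1)\ne0$. Apply Lemma 1 with $t=t_1+\delta\zeta/5$. It extends $h(x,\cdot)$ to the disc $|t-t_1|<\delta/2$, which contains $t_0$. ∎

**Theorem 1.** *If $\psi$ satisfies Assumption 1 and $\phi$ is a twin of $\psi$, then $h$ is a real rational function of $(x,t)$. In particular, $\phi/\psi=(1-ih)/(1+ih)$ is rational.*

*Proof.* Consider a line $x=x_0+tp$ with real $x_0,p$ on which $v\not\equiv0$. Lemma 3 and (2.3) show that, along this line, $h$ extends meromorphically across every real $t$.

Translate $x_0$ to the origin and apply Lemma 3 to $u^\sharp,v^\sharp$. By (2.4), $h$ also extends across $t=\infty$. If its boundary values on the line are real, reflection makes it meromorphic on the Riemann sphere, hence rational.

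By the last assertion of Lemma 3, this happens for almost every $x_0$ when $p=0$. It also happens for almost every $p$ when $x_0$ is fixed.

For the first family, expand $h$ about $t=-i$ and apply Lemma 2 to the field of all meromorphic functions. It follows that $h$ is meromorphic on $\mathbb C^{d+1}$.

The indeterminacy set of $h$ has codimension at least two. After exchanging $u$ and $v$ if necessary, $h$ is therefore holomorphic at some real point $(x_0,0)$. Then

$$
h(x_0+tp,t)=\sum_nc_n(p)t^n
$$

with polynomials $c_n$. Lemma 2 for the second family gives $h\in\mathbb C(p,t)=\mathbb C(x,t)$. ∎

## 5. Classification via Linear Differential Equations

Throughout this section, $d=2$ and $\psi,\phi$ are twins for which $h$ is rational. No regularity beyond $L^2$ is assumed. Put $\mathcal K=\mathbb C(x_1,x_2,t)$.

From $Lv=L(hv)=0$ we obtain

$$
Xv:=\nabla h\cdot\nabla v+(Lh)\,v=0 .\tag{5.1}
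$$

This holds for $t\in\mathbb H$ and, after clearing denominators, in the sense of distributions for real $t$. We have $\nabla h\not\equiv0$, since otherwise (5.1) would make $h$ constant. As $h$ is real, the vector fields

$$
E=\nabla h\cdot\nabla,\qquad D=\frac{\nabla^\perp h\cdot\nabla}{\nabla h\cdot\nabla h},\qquad\text{where }\nabla^\perp=(-\partial_2,\partial_1),
$$

form a basis of the spatial vector fields over $\mathcal K$.

Let $\mathcal M$ be the $\mathcal K$-span of all derivatives of $v$ on $\mathbb C^2\times\mathbb H$. We call its dimension the *rank*. We say that $v$ is *of Gaussian type* if its spectrum is a polynomial times the exponential of a quadratic polynomial.

**Remark 1.** Suppose that, for one $t\in\overline{\mathbb H}$, the function $v(\cdot,t)$ is entire of order at most two and $\nabla v/v$ is rational in $x$. Its zero set is then algebraic, so $v(\cdot,t)=Pe^Q$ with polynomials $P,Q$ and $\deg Q\le2$. Taking Fourier transforms shows that $v$ is of Gaussian type. By (2.2), this applies whenever the rank is one.

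**Lemma 4.** *Either the level curves of $h(\cdot,t)$ are straight for all but finitely many real $t$, or the rank is at most two.*

*Proof.* The commutator $[L,X]$ annihilates $v$. It is a spatial operator with principal part $\sum h_{x_jx_k}\partial_j\partial_k$. Express it through $E$ and $D$, and eliminate $E$ by (5.1). This gives

$$
\kappa\,D^2v\in\mathcal Kv+\mathcal K\,Dv,\qquad\kappa=\nabla^2h(\nabla^\perp h,\nabla^\perp h).
$$

If $\kappa=0$, the level curves have zero curvature. Otherwise $\mathcal Kv+\mathcal K\,Dv$ is closed under $E$ and $D$, and hence under $\partial_t$ because $Lv=0$. ∎

### 5.1. Straight Level Curves

**Lemma 5.** *Suppose the level curves are straight. Then $h=h(\theta,t)$, where $\theta$ is the polar angle about a point $\xi(t)$ with real rational coordinates. If $h(\theta,t)$ depends on $t$, then $v$ is of Gaussian type. Otherwise $\psi,\phi$ are vortex twins.*

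*Proof.* Fix a real $t$ outside a finite set. There are infinitely many real lines on which $h$ takes distinct constant values. In the projective plane, two of them can meet only at one of the finitely many base points of $h$. So infinitely many pass through one point $\xi$, and $h$ is constant on all lines through $\xi$.

Suppose $\xi$ is at infinity. After a rotation, $h=h(x_1)$ at this time. Put $\chi'=h'/(1+h^2)$. Equation (5.1) and its counterpart for $u$ and $1/h$ show that, for almost every $x_2$,

$$
|v|^2h'=(|u|^2+|v|^2)\chi'
$$

is constant on each component of $\{\chi'\ne0\}$. The function $1/|\chi'|$ is integrable on none of these intervals. Hence $u=v=0$, a contradiction.

Thus $(x-\xi)\cdot\nabla h=0$ for a unique finite $\xi$, which is rational in $t$ by Cramer's rule. Put $y=x-\xi(t)$, and locally in $t\in\mathbb H$ write

$$
v=\exp\Big(i\dot\xi\cdot y+\tfrac i2\int\dot\xi\cdot\dot\xi\,dt\Big)\,\tilde v(y,t).
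$$

In the coordinates $(y,t)$, both $\tilde v$ and $h\tilde v$ are annihilated by $L-V$, where $V=\ddot\xi\cdot y$. In polar coordinates this yields

$$
\tilde v_\theta=a\tilde v,\qquad a=-\frac{h_{\theta\theta}}{2h_\theta}-ir^2\frac{h_t}{h_\theta}\in\mathcal K .
$$

Differentiating $(L-V)\tilde v=0$ in $\theta$ gives

$$
a_r\tilde v_r+\big(r^{-2}aa_\theta+La-V_\theta\big)\tilde v=0.\tag{5.2}
$$

If $h_t\not\equiv0$, then $a_r\not\equiv0$. So $\nabla v/v$ is rational, and Remark 1 applies.

If $h_t\equiv0$, then $a=a(\theta)$, and (5.2) reads $(a'+a^2)'=2r^2V_\theta$. The two sides have different homogeneity in $r$. Therefore $\ddot\xi=0$, and $a'+a^2$ is a real constant $-\ell^2$. A Galilean transformation makes $\xi=0$.

On an interval of angles, $Y_0=|h'|^{-1/2}$ and $Y_1=hY_0$ are independent real solutions of $Y''=-\ell^2Y$. Extend them as solutions. By analyticity, $v=F(r,t)Y_0$ and $u=F(r,t)Y_1$ for $t\in\mathbb H$. Periodicity allows us to take $\ell$ to be a positive integer. Letting $t\to0$ gives vortex twins with $Y=Y_0+iY_1$. ∎

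### 5.2. Waves of Gaussian Type

**Lemma 6.** *If $v$ is of Gaussian type, then $\psi,\phi$ are vortex twins or mode twins.*

*Proof.* Since $u=hv$ is entire for $t\in\mathbb H$, it is of Gaussian type with the same exponential factor. After a Galilean transformation, the spectra are $p_u(k)e^{ik^\top Ak/2}$ and $p_v(k)e^{ik^\top Ak/2}$. Here $A$ is symmetric, and $\operatorname{Im}A$ is positive definite by square integrability.

*Step 1: $A$ is scalar.* For real $t$, write $\Gamma=(t-A)^{-1}=M+iN$. Then $N$ is positive definite, and $\dot\Gamma=-\Gamma^2$ gives

$$
\dot M=N^2-M^2,\qquad\dot N=-MN-NM .
$$

Up to a common factor depending on $t$, the waves are $p_u(-i\nabla)$ and $p_v(-i\nabla)$ applied to $e^{ix^\top\Gamma x/2}$. The leading homogeneous part of $h$ in $x$ is therefore

$$
\eta=(p_u^{\rm top}/p_v^{\rm top})(\Gamma x).
$$

It is real. If it is constant, replace $u$ by $u-\eta v$ for this step. We may thus assume $\nabla\eta\not\equiv0$.

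We have $(\partial_t+\Gamma x\cdot\nabla)\eta=0$. Hence $\eta$ is annihilated by both $\partial_t+Mx\cdot\nabla$ and $Nx\cdot\nabla$, and by their commutator

$$
(\dot N+NM-MN)x\cdot\nabla=-2MNx\cdot\nabla .
$$

In the plane, this forces $MNx$ to be parallel to $Nx$ for all $x$. So $M$ is scalar. Then $N^2=\dot M+M^2$ is scalar, and so is the positive definite matrix $N$. After a time shift and a dilation, $A=i\,\mathrm{Id}$.

*Step 2: separation of the modes.* The initial values of $u$ and $v$ are now finite sums of modes. By (2.5),

$$
h=\frac{\sum_n\zeta^nu_n(y)}{\sum_n\zeta^nv_n(y)},
$$

where $u_n,v_n$ are polynomials of degree $n$ or zero. This is real for real $y$ and $\zeta$ on an arc of the unit circle, hence on the whole circle.

Exchanging $u$ and $v$ if necessary, assume that $v_n\ne0$ for the highest order $n$ present. For large $y$ in an open cone, this term dominates the denominator throughout $|\zeta|\ge1$. Then $h$ is holomorphic in $|\zeta|\ge1$, including infinity, and real on the circle. So it does not depend on $\zeta$. Thus $h=h(y)$, and $u_n=hv_n$ for every $n$.

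*Step 3: conclusion.* Let $a$ be the real or imaginary part of some $v_n$. The functions $ae^{-|y|^2/2}$ and $hae^{-|y|^2/2}$ solve the same eigenvalue equation, so

$$
\nabla\cdot\big(a^2e^{-|y|^2}\nabla h\big)=0.\tag{5.3}
$$

If all these polynomials are proportional, only one order occurs, and $v_n=ca$, $u_n=c\,ha$ with $a$ real. By (2.6), $\psi,\phi$ are mode twins.

Otherwise two of them have a nonconstant ratio $g$, and (5.3) gives $\nabla g\cdot\nabla h=0$. Write $a^2\nabla^\perp h=\sigma\nabla g$ with $\sigma\neq0$ rational. By (5.3), $\sigma e^{-y\cdot y}$ is locally constant on the complex level curves of $g$.

On an algebraic curve, the exponential of a nonconstant rational function is never rational. So $y\cdot y$ is locally constant on these curves, which gives $y\cdot\nabla h=0$. Thus $h$ depends only on the polar angle of $x$, and Lemma 5 gives vortex twins. ∎

### 5.3. Rank Two

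Assume that the rank is two. Then $v,Dv$ is a basis of $\mathcal M$. Differentiating it gives a first-order linear system over $\mathcal K$, which is integrable because the basis is independent. Let $P$ be a common denominator of its coefficients.

Near any point where $P\ne0$, the system has a two-dimensional solution space. We call the first components *local solutions*. They satisfy every linear differential equation over $\mathcal K$ that $v$ satisfies.

**Lemma 7.** *For all but finitely many real $t_0$, the waves $u,v$ extend holomorphically to $\mathbb C^2\times U$ for a disc $U$ about $t_0$. The entire functions $u(\cdot,t_0)$ and $v(\cdot,t_0)$ have order at most two.*

*Proof.* It suffices to treat $v$, as $u$ also has rank two. Choose $t_0$ such that the degree of $P$ in $x$ does not drop there. After a rotation, $P\neq0$ on $\{|x_1|>C(1+|x_2|)\}\times U$ for a small disc $U$.

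Solving the system in $t$ continues $v$ to this set. The Laurent coefficients of negative index in $x_1$ vanish for $t\in\mathbb H$, hence for all $t\in U$. This gives the extension.

The Taylor coefficients $v_\alpha(t)$ of $v(\cdot,t)$ are uniformly bounded on a smaller disc. By (2.2), they satisfy

$$
|v_\alpha(t)|\le C_\varepsilon^{|\alpha|+1}|\alpha|^{-|\alpha|/2}\qquad(\operatorname{Im}t=-\varepsilon).
$$

The harmonic measure of this chord, seen from $t_0$, tends to one as $\varepsilon\to0$. The two-constants theorem gives the bound on the order. ∎

**Lemma 8.** *Near every real point outside an algebraic hypersurface, there are analytic functions $R\ne0$ and $\tau$, with $\tau$ real, such that for $\rho=|R|^2$,*

$$
v=R\,f(\tau,t),\qquad\nabla\tau=\rho\nabla^\perp h,\qquad f''+q(\tau,t)f=0,\qquad\Delta\tau=m(\tau,t).\tag{5.4}
$$

*Primes denote derivatives in $\tau$. The functions $\nabla\log R$ and $\rho^2q$ are rational and independent of the chosen point.*

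*Proof.* Let $v_1,v_2$ be a basis of local solutions, and put $\lambda=v_1Dv_2-v_2Dv_1$. By Liouville's formula, $\nabla\log\lambda$ is rational. By (5.1),

$$
\nabla(v_2/v_1)=\lambda v_1^{-2}\nabla^\perp h .
$$

Taking the curl gives $E\log\lambda=-2\Delta h-2ih_t$. Define

$$
R=|\lambda|^{1/4}e^{\frac i2\arg\lambda}.
$$

Since $h$ is real, $XR=0$. The real part of $\bar R\,XR=0$ is $\nabla\cdot(\rho\nabla h)=0$, which provides $\tau$.

The quotients $v_j/R$ are annihilated by $E$, so $v_j=Rf_j(\tau,t)$. Since $\lambda=R^2\rho$, we have $f_1f_2'-f_2f_1'=1$. Hence both $f_j$ solve one equation $f''+qf=0$.

As $D\tau=\rho$, the expression

$$
R\rho^2f_j''=R\big(D^2-(D\log\rho)D\big)(v_j/R)
$$

is a differential operator over $\mathcal K$ applied to $v_j$. It thus equals $av_j+b\,Dv_j$ with fixed $a,b\in\mathcal K$. It also equals $-\rho^2qv_j$ for $j=1,2$. So $\rho^2q=-a$ is rational.

Finally, $Lv_j=0$ reads

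$$
i\partial_tf_j+\Big(i\tau_t+\tfrac12\Delta\tau+\nabla\log R\cdot\nabla\tau\Big)f_j'+\Big(\frac{LR}{R}-\tfrac12q|\nabla\tau|^2\Big)f_j=0 .
$$

Solving these two equations for the brackets shows that each is a function of $(\tau,t)$. From $\nabla\cdot(\rho^{-1}\nabla\tau)=0$ we get

$$
\Delta\tau=\nabla\log\rho\cdot\nabla\tau .\tag{5.5}
$$

So the real part of the first bracket is $\Delta\tau$. ∎

We now fix a real $t$ outside a finite set and suppress it. First integrals refer to the vector field $E$ at this time.

By (5.1), the field $|v|^2\nabla h=\bar v\nabla u-\bar u\nabla v$ is divergence-free. By Lemma 7, it has a stream function $w$ that is real on $\mathbb R^2$ and entire of order at most two. With $\chi=\arctan h$, we have on $\mathbb R^2$

$$
\nabla w=|v|^2\nabla^\perp h,\qquad dw=|f|^2d\tau,\qquad|\nabla w|=|\psi|^2\,|\nabla\chi| .\tag{5.6}
$$

In particular, $w$ is a nonconstant entire first integral.

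**Lemma 9.** *If there is a nonconstant rational first integral, then the level curves of $h$ are straight.*

*Proof.* *Step 1: a polynomial first integral.* Take $W$ from Proposition 4. The function $w$ is constant on the irreducible fibers, so $w=\varphi(W)$ with $\varphi$ holomorphic outside a finite subset of the sphere. By the open mapping theorem, $\varphi$ is bounded near every value that $W$ attains away from its base points.

Since $w$ is nonconstant, $W$ must omit a value, which we move to infinity. Then $W$ is a polynomial, of degree $n$ say, and $\varphi$ is entire. The conjugate polynomial generates the same field, so it is an affine function of $W$. We may therefore take $W$ real. Restriction to a generic line shows that $\varphi$ has order at most $2/n$.

*Step 2: $n\in\{2,4\}$.* Let $\Lambda(c)$ be the length of the real curve $\{W=c\}$. The vector $\nabla\chi$ is tangent to this curve, so Bézout's theorem gives

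$$
\int_{W=c}|\nabla\chi|\,ds=\int_{\mathbb R}\frac{\#\{W=c,\ h=z\}}{1+z^2}\,dz\le C .
$$

By (5.6), the coarea formula and Cauchy–Schwarz,

$$
\int|\psi|^2dx=\int|\varphi'(c)|\int_{W=c}\frac{ds}{|\nabla\chi|}\,dc\ \ge\ \frac1C\int|\varphi'(c)|\,\Lambda(c)^2\,dc .
$$

Thus almost every real fiber is bounded. Consequently $W$ has a limit at infinity in $\mathbb R^2$, which we may take to be $+\infty$. In particular $n$ is even.

For large $c$, the fiber surrounds a disc of radius $c^{1/n}/C$. Hence

$$
\int_1^\infty|\varphi'(c)|\,c^{2/n}\,dc<\infty .\tag{5.7}
$$

So $\varphi$ is bounded on a half-line. By Phragmén–Lindelöf its order is at least $1/2$, and $n\le4$.

*Step 3: $n\ne4$.* Suppose $n=4$. Locally $\tau$ is a function of $c=W$, and in this step primes denote derivatives in $c$. The derivative $\tau'$ is $\rho$ times a rational function. By Lemma 8 and (5.5),

$$
a=-\tau''/\tau',\qquad b=m/\tau',\qquad q\tau'^2
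$$

are rational first integrals, hence rational functions of $W$. The equation $\Delta\tau=m$ becomes

$$
\Delta W=a(W)|\nabla W|^2+b(W).
$$

The terms on the right have degrees $4\deg a+6$ and $4\deg b$, so their leading parts cannot cancel. As $\deg\Delta W\le2$, we get $a(c)=a_0/c+O(c^{-2})$ and $b(c)=O(1)$.

Write the leading part of $W$ as $r^4\omega(\theta)$, with $\omega\ge0$. The terms of degree two give

$$
\omega\,(16\omega+\omega_{\theta\theta})=a_0\,(16\omega^2+\omega_\theta^2).
$$

Evaluating at a maximum of $\omega$ yields $a_0\le1$. Hence $|\tau'(c)|\ge1/(Cc)$ for large $c$, and $\tau'$ grows at most polynomially.

Apply Lemma 8 at a point where $W$ is large. The function $y=f/|\tau'|^{1/2}$ solves

$$
y''+Qy=0,\qquad Q=q\tau'^2-\tfrac12a'-\tfrac14a^2\in\mathbb C(c).
$$

By (5.6) and analytic continuation,

$$
\varphi'(c)=\pm\tau'(c)^2\,y(c)\,\overline{y(\bar c)}\qquad(|c|>c_0,\ |\arg c|<2\pi).\tag{5.8}
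$$

The function $\varphi'$ has order $1/2$. So it has infinitely many zeros, and $O(r^{1/2+\varepsilon})$ of them have modulus at most $r$. By (5.8) and Proposition 5, this forces $Q\sim\beta/c$ with $\beta\ne0$.

Now (5.7) gives $\int^\infty c^{-3/2}|y|^2\,dc<\infty$. The last part of Proposition 5 then leaves only $y=O(e^{-\varepsilon\sqrt c})$, since an oscillating solution has $|y|^2$ of mean size $c^{1/2}$.

Thus $z\mapsto\varphi'(z^2)$ is entire of exponential type and decays exponentially on $\mathbb R$. Its Fourier transform is both compactly supported and analytic. So $\varphi'=0$, a contradiction.

*Step 4: $n=2$.* After a Euclidean motion and the addition of a constant, $W=a_1x_1^2+a_2x_2^2$ with $a_1,a_2>0$. The rational function $h$ is invariant under the flow of $\nabla W$. Therefore $a_1/a_2=p_1/p_2$ with coprime positive integers, and $h$ is a rational function of $x_1^{p_2}/x_2^{p_1}$.

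If $p_2\ge2$, then $\nabla\chi=0$ on the axis $x_1=0$ away from the origin. By (5.6), $\varphi'$ then vanishes on a half-line, which is impossible. So $p_2=1$, and likewise $p_1=1$. Hence $h$ is a function of $x_1/x_2$. ∎

**Lemma 10.** *If every rational first integral is constant, then $v$ is of Gaussian type.*

*Proof.* Choose $j$ with $\tau_{x_j}\not\equiv0$, and put $\sigma=\nabla\log|\tau_{x_j}|$. This is a real rational vector field. Differentiating $\Delta\tau=m(\tau)$ gives

$$
|\sigma|^2+\nabla\cdot\sigma=m'(\tau).
$$

This is a rational first integral, hence constant. So $\deg\sigma\le0$, and therefore $\deg\nabla\log\rho\le0$.

If $q\not\equiv0$, then $q'^2/q^3$ is also a rational first integral, because $\rho^2q$ and $\rho^3q'$ are rational. Consequently

$$
q\text{ is constant}\qquad\text{or}\qquad q=q_0(\tau-\tau_0)^{-2},\quad q_0\ne0.\tag{5.9}
$$

Take any real point with $v\ne0$ as the origin, and consider a line $x=se$. For almost every direction $e$, the representation (5.4) is available on each of the two half-lines $\pm s>s_0$. Since $\nabla\chi$ has negative degree, (5.6) gives on each of them

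$$
\int|f|^2\,|d\tau|\le\int|\psi|^2|\nabla\chi|\,ds<\infty .\tag{5.10}
$$

We claim that $x\cdot\nabla v/v$ is rational on the line.

*Case 1: $\tau$ is unbounded on one half-line.* By (5.10), $f$ is square integrable near $\tau=+\infty$ or $\tau=-\infty$. In the first case of (5.9), $f$ must be a single exponential. In the second it must be a single power of $\tau-\tau_0$, since the two exponents sum to one.

Either way, $(f'/f)^2$ is a constant multiple of $q$, so $\rho f'/f$ is algebraic. Thus

$$
\nabla v/v=\nabla\log R+(\rho f'/f)\nabla^\perp h
$$

is algebraic. Being meromorphic on $\mathbb C^2$, it is rational.

*Case 2: $\tau$ is bounded on both half-lines.* The derivative $d\tau/ds$ is $\rho$ times a rational function. It is not identically zero for generic $e$, since $x_1/x_2$ is not a first integral. Its logarithmic derivative is a real rational function $\beta+\alpha/s+O(s^{-2})$, the same on both half-lines. Boundedness at both ends forces $\beta=0$ and $\alpha<-1$.

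It follows that $\tau$ stays bounded for complex $s$ with $|s|>s_0$ and $|\arg s|\le\pi$. In the second case of (5.9), $(\tau-\tau_0)^2$ is $\rho^2$ times a rational function, so $\log(\tau-\tau_0)=O(\log|s|)$. In both cases $f$ grows at most polynomially in $s$.

Since $R$ has a rational logarithmic derivative, there is a polynomial $Q(s)$ such that the entire function $e^{-Q(s)}v(se)$ grows at most polynomially. It is therefore a polynomial, which proves the claim.

By Lemma 2, applied to the lines $x=\zeta(1,p)$, the function $x\cdot\nabla v/v$ is rational in $x$. Using three non-collinear origins shows that $\nabla v/v$ is rational. Remark 1 and Lemma 7 finish the proof. ∎

### 5.4. The Classification

**Theorem 2.** *Let $d=2$. Let $\psi$ be a wave satisfying Assumption 1, and let $\phi$ be any wave. Then $|\phi(\cdot,t)|=|\psi(\cdot,t)|$ for all real $t$ if and only if one of the following holds:*

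1. *$\phi=c\psi$ with $|c|=1$;*
2. *$\psi,\phi$ are vortex twins;*
3. *$\psi,\phi$ are mode twins.*

*Up to a constant phase, $\psi$ has at most one twin.*

*Proof.* Sufficiency was shown in Section 2.2. Conversely, suppose that the moduli agree and the first alternative fails. Then $\psi,\phi$ are twins, and $h$ is rational by Theorem 1.

If $v$ is of Gaussian type, apply Lemma 6. Otherwise the rank is not one, by Remark 1. If it is two, Lemmas 9 and 10 show that the level curves are straight for all but finitely many $t$. If it is larger, Lemma 4 gives the same conclusion. Lemma 5 then yields vortex twins.

For the last assertion, note that in both families $x_0+tk_0$ is the unique center of symmetry of $|\psi(\cdot,t)|$. For a mode, $t_0$ is the plane of least width. So $\psi$ determines its twin within each family. If $\psi$ belongs to both, its radial factor at $t_0$ is a constant times a real Laguerre function, and the two twins coincide. ∎

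## 6. Uniqueness for the Full Forward Model

An aperture excludes the mode twins, and partial coherence adds no new ambiguity.

**Theorem 3.** *Let $\Psi,\Phi\in L^2(B)$, with $\Psi\in H^s(\mathbb R^2)$ for some $s>1/3$. Suppose that their images under (2.1) agree for infinitely many defocus values in a bounded interval. Then $\Phi=c\Psi$ with $|c|=1$, or the corresponding waves are vortex twins.*

*If the images also agree for $C=\begin{pmatrix}0&\gamma\\\gamma&0\end{pmatrix}$ with a single $\gamma\ne0$, then $\Phi=c\Psi$ with $|c|=1$.*

*Proof.* Fix $p$. Let $\mu_p$ be the image of the measure

$$
\big(\Psi(k+p)\overline{\Psi(k)}-\Phi(k+p)\overline{\Phi(k)}\big)\,dk
$$

under $k\mapsto\nu=p\cdot k+|p|^2/2$. It has compact support. At frequency $p$, the two images at defocus $t$ differ by

$$
e^{-\sigma_1t^2|p|^2}\int e^{-it\nu}e^{-4\sigma_2\nu^2}\,d\mu_p(\nu).
$$

This expression is continuous in $p$ and entire in $t$, so the hypothesis gives $\mu_p=0$ for every $p$. The coherent images therefore agree for all $t$. Since modes are not band-limited, Theorem 2 proves the first assertion.

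The spectra of vortex twins are, up to constant phases,

$$
e^{-ik\cdot x_0}F(r)Y(\theta)\qquad\text{and}\qquad e^{-ik\cdot x_0}F(r)\overline{Y(\theta)},
$$

where $(r,\theta)$ are the polar coordinates of $z=k-k_0$. Let $(r^\pm,\theta^\pm)$ be those of $z\pm(\varepsilon/2,0)$. We have

$$
Y(\theta^+)\overline{Y(\theta^-)}-\overline{Y(\theta^+)}Y(\theta^-)=2i(|\alpha|^2-|\beta|^2)\sin\ell(\theta^+-\theta^-),
$$

which is odd in $z_2$. At $p=(\varepsilon,0)$, the difference of the astigmatic images is thus a nonzero multiple of

$$
\int F(r^+)\overline{F(r^-)}\,e^{-4\sigma_2\varepsilon^2k_1^2}\,\sin\ell(\theta^+-\theta^-)\,\sin(\gamma\varepsilon z_2)\,dz .
$$

Since $\sin(\theta^+-\theta^-)=-\varepsilon z_2/(r^+r^-)$ and $z_2^2\le r^+r^-$, the product of the sines is at most $\ell|\gamma|\varepsilon^2$ in modulus. Divide by $\varepsilon^2$ and let $\varepsilon\to0$. By continuity of translations in $L^2$ and dominated convergence, the limit is

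$$
-\ell\gamma\int|F(r)|^2\sin^2\theta\,dz\ne0 .
$$

So the astigmatic images differ. ∎

Astigmatism was proposed as a remedy for vortices in [17]. Theorem 3 shows that one such image completes a focal series for every wave in the stated class. It also makes the variational approach of [3, 5] consistent.

**Corollary 1.** *Let $\Psi$ be as in Theorem 3. Let $T_1$ be the astigmatic setting, and let $T_2,T_3,\dots$ belong to distinct defocus values in a bounded interval. For $\lambda_K>0$ with $K\lambda_K\to0$, put*

$$
\mathcal E_K[\Phi]=\frac1K\sum_{j=1}^K\|\Phi\star_{T_j}\Phi-\Psi\star_{T_j}\Psi\|_{L^2}^2+\lambda_K\|\Phi\|_{L^2}^2 .
$$

*If $\Phi_K\in L^2(B)$ and $\mathcal E_K[\Phi_K]\le\mathcal E_K[\Psi]$, as holds for minimizers, then $\min_{|c|=1}\|\Phi_K-c\Psi\|_{L^2}\to0$.*

*Proof.* We have $\|\Phi_K\|\le\|\Psi\|$, and each squared residual is at most $K\lambda_K\|\Psi\|^2$. Tested against $g\in L^2$, an image is a quadratic form with the Hilbert–Schmidt kernel $T_j(k,k')\overline{g(k-k')}$ on $B\times B$. It is thus weakly sequentially continuous.

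Every weak subsequential limit of $\Phi_K$ therefore has the same images as $\Psi$, and equals $c\Psi$ by Theorem 3. The norm bound makes the convergence strong. ∎

**Remark 2.** Suppose the data distribution gives equal weight to two normalized twins $f(r)e^{\pm i\ell\theta}$. They are orthogonal, so every reconstruction from a focal series has expected error at least $1/\sqrt2$, even modulo a constant phase. No network depth or sample size can lower this. By Theorem 3, vortex twins are the only such obstruction for an infinite series.

**Remark 3.** Assumption 1 enters only through Lemma 3, and we do not know whether Theorem 1 holds for all square-integrable waves. Our results use infinitely many defocus values and give no quantitative stability. For $d\ge3$, Theorem 1 reduces the classification to rational ratios, but the arguments of Section 5 are specific to the plane.

## References

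1. E. J. Akutowicz. On the determination of the phase of a Fourier integral, I. *Trans. Amer. Math. Soc.* 83:179–192, 1956.
2. L. J. Allen, H. M. L. Faulkner, K. A. Nugent, M. P. Oxley and D. Paganin. Phase retrieval from images in the presence of first-order vortices. *Phys. Rev. E* 63:037602, 2001.
3. M. Atwi and B. Berkels. A generalization bound for exit wave reconstruction via deep unfolding. arXiv preprint, November 2025.
4. W. M. J. Coene, A. Thust, M. Op de Beeck and D. Van Dyck. Maximum-likelihood method for focus-variation image reconstruction in high resolution transmission electron microscopy. *Ultramicroscopy* 64:109–135, 1996.
5. C. Doberstein and B. Berkels. A least-squares functional for joint exit wave reconstruction and image registration. *Inverse Problems* 35(5), 2019. arXiv:1812.02786.
6. X. Du, L. Guth and X. Li. A sharp Schrödinger maximal estimate in $\mathbb R^2$. *Ann. of Math.* 186:607–640, 2017.
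7. X. Du and R. Zhang. Sharp $L^2$ estimates of the Schrödinger maximal function in higher dimensions. *Ann. of Math.* 189:837–861, 2019.
8. X. Fang and S. Hou. The Pauli problem for finitely many quadratures. arXiv:2612.01046, 2026.
9. F. Gori, M. Santarsiero and G. Guattari. Coherence and the spatial distribution of intensity. *J. Opt. Soc. Am. A* 10:673–679, 1993.
10. J. Hadamard. Essai sur l'étude des fonctions données par leur développement de Taylor. *J. Math. Pures Appl.* (4) 8:101–186, 1892.
11. E. Hille. *Lectures on Ordinary Differential Equations*. Addison-Wesley, 1969.
12. P. Jaming. Uniqueness results in an extension of Pauli's phase retrieval problem. *Appl. Comput. Harmon. Anal.* 37:413–441, 2014. arXiv:1009.3418.
13. P. Jaming. Phase retrieval for solutions of the Schrödinger equations. arXiv:2503.22447, 2025.
14. M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.
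15. S. Maretzke. A uniqueness result for propagation-based phase contrast imaging from a single measurement. *Inverse Problems* 31:065003, 2015.
16. K. A. Nugent. Wave field determination using three-dimensional intensity information. *Phys. Rev. Lett.* 68:2261–2264, 1992.
17. K. A. Nugent, A. G. Peele, H. N. Chapman and A. P. Mancuso. Unique phase recovery for nonperiodic objects. *Phys. Rev. Lett.* 91:203902, 2003.
18. B. Pineau, J. P. G. Ramos and M. A. Taylor. Phase retrieval for Schrödinger evolutions. arXiv:2609.30511, 2026.
19. A. Schinzel. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.
20. Y.-T. Siu. *Techniques of Extension of Analytic Objects*. Marcel Dekker, 1974.
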